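\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\tow}{\operatorname{tow}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cW}{\mathcal W}
\newcommand{\sP}{\mathsf P}
\newcommand{\sR}{\mathsf R}
\newcommand{\sD}{\mathsf D}
\newcommand{\sM}{\mathsf M}

\title{How much do intensity ratios lose?\\
A $\log^*$ law for Markovian order flows with an exogenous baseline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

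\begin{abstract}
The ratio estimator of Muni Toke and Yoshida eliminates a common baseline
intensity by ignoring the arrival times of the orders. We study how far it can
be improved when the covariates are nondegenerate functions of a finite-state
order book, updated by the orders, and the baseline is an arbitrary exogenous
process with values in $[1/K,K]$. For every irreducible book we construct a
baseline that leaves in the arrival times at most a fraction $C/\log^*K$ of the
information that they carry under a constant baseline, where $\log^*$ is the
iterated logarithm. When all transitions of the book are possible, we construct
an estimator that recovers a fraction $c/\log^*K$ under every such baseline. The
ratio estimator is therefore asymptotically minimax when $K$ is unrestricted.
With all transitions possible, its excess risk for finite $K$ is either zero or
of exact order $1/\log^*K$, and the absolute responses, which ratios do not
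identify, have minimax squared error of order $\min\{1,\log^*K/n\}$ for every
number $n$ of orders.
\end{abstract}

\section{Introduction}

The rate at which orders reach a limit order book depends on the state of the
book and on the general level of market activity. The first dependence is
described by Markovian models such as that of \citet{HLR}. The second is
irregular at every time scale, and is hard to model. \citet{MTY20} let it enter
as an unspecified factor $\lambda_0(t)$ shared by all types of orders. This
factor cancels from the ratios of the intensities, and they prove that the
maximizer of the resulting partial likelihood is asymptotically normal, with a
covariance matrix $\Gamma^{-1}$ and convergent moments. \citet{MTY22} extend the
result to marked processes. These theorems concern particular estimators, which
make no use of the durations between orders. They do not say whether other
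estimators do better.

If $\lambda_0$ may depend on the book, the question is easy. One can choose
$\lambda_0$ so that the total intensity is constant, and the durations are then
useless. But a baseline that represents seasonality or outside news does not
react to each change of the book. An exogenous baseline is an unknown clock, set
independently of the orders, and it is not clear that such a clock can conceal
which states of the book are short-lived.

Earlier work treats more rigid nuisance parameters. The efficiency of the
partial likelihood in survival analysis \citep{BHHW} concerns many individuals
who share one baseline. In mixed proportional hazard models, the information
bound of \citet{Hahn} and the multiple-spell identification results of
\citet{Honore} concern a frailty that stays constant during a spell.
\citet{CHLS} use the fact that an independent change of clock preserves the
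stationary law of a Markov process. This suggests using the calendar time spent
in each state, but that statistic is dominated by a few long durations when the
baseline varies widely.

In this work we consider finite-state books and exogenous baselines subject only
to $1/K\le\lambda_0\le K$. We show that a baseline can reduce the information in
the durations to order $1/\log^*K$ per order. If all transitions of the book are
possible, no baseline can reduce it further. The variance $\Gamma^{-1}$ thus
cannot be improved uniformly over all exogenous baselines. On the other hand,
when all transitions are possible and the durations are informative under a
constant baseline, it comes within $\varepsilon$ of the minimax risk only when
$K$ is a tower of exponentials of height of order $1/\varepsilon$.

Two ingredients come from combinatorics. The first is the construction by
\citet{Jak} of increasing random sequences whose subsequences of equal length
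are almost indistinguishable; see also \citet{JSC} and \citet{GST}. These
authors show that towers are necessary and sufficient for a sequence of fixed
length, with errors measured in total variation. We need instead the Fisher
information per order in a long sample, up to a constant factor. The second is
the iterated dyadic reduction behind the stepping-up lemma \citep{EHR} and the
colouring algorithm of \citet{CV}. A signed reduction with monotonicity
properties appears in \citet{Balko}, and related Ramsey arguments give $\log^*$
lower bounds in private learning \citep{ALMM}. We use this reduction to build
test functions that are both monotone and sparse, and we insert them in an exact
moment identity. Sparsity is what makes the upper and lower bounds match.

Section \ref{sec:model} defines the model. Section \ref{sec:minimax} states the
minimax bounds and gives two examples. Section \ref{sec:estimator} constructs
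the estimator. All proofs are collected in the appendix.

\section{Model description}\label{sec:model}

Let $\mathbb I=\{0,\dots,\bar i\}$, $\bar i\ge1$, be the set of types of orders.
The book has a finite state space $\cS$, and each state $x$ has a vector of
covariates $\mathbb X(x)\in\mathbb R^{\bar j}$. While the book is in state $x$,
orders of type $i$ arrive with intensity
\begin{equation}\label{eq:model}
\lambda^i(t)=\lambda_0(t)\exp\big(\vartheta^i\cdot\mathbb X(x)\big).
\end{equation}
After such an order the new state is drawn from $Q^i(x,\cdot)$, where $Q^i$ is a
given transition matrix. The state does not change at other times. For example,
the state may be the type of the last order, or a discretized imbalance.

The relative responses are $\theta=(\vartheta^i-\vartheta^0)_{i\ne0}$. If one
covariate is constant, its coefficient in $\vartheta^0$ is absorbed in
$\lambda_0$ and set to zero. The coefficients of the non-constant covariates in
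$\vartheta^0$ form the vector $\beta$ of absolute responses. The parameter
$\eta=(\theta,\beta)$ ranges over a product $H$ of two compact convex sets with
nonempty interiors. We write
\begin{equation}
\Lambda(x)=\sum_{i\in\mathbb I}e^{\vartheta^i\cdot\mathbb X(x)},\qquad
\rho^i(x)=\frac{e^{\vartheta^i\cdot\mathbb X(x)}}{\Lambda(x)},\qquad
\sP(x,y)=\sum_{i\in\mathbb I}\rho^i(x)Q^i(x,y).
\end{equation}
The ratios $\rho^i$ and the matrix $\sP$ depend on $\theta$ only.

Exogeneity has the following meaning. Let $Y_0$ be a fixed state. Given the
past, the type $I_k$ of the $k$-th order has law $\rho^\cdot(Y_{k-1})$, and the
new state $Y_k$ has law $Q^{I_k}(Y_{k-1},\cdot)$. Given all types and states,
the \emph{operational times} $0=U_0<U_1<\cdots$ have independent increments, and
$U_{k+1}-U_k$ is exponential with rate $\Lambda(Y_k)$. For $K\ge2$, let
$\mathcal L_K$ be the class of measurable processes $\lambda_0$ that take values
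in $[1/K,K]$ and are independent of $(I_k,Y_k,U_k)_k$. It includes all
deterministic functions with this range. The $k$-th order arrives at time
\begin{equation}
T_k=F(U_k),\qquad\text{where $F$ is the inverse of }
t\mapsto\int_0^t\lambda_0(s)\,ds .
\end{equation}
This gives the intensities \eqref{eq:model}. We observe
$(T_k,I_k,Y_k)_{k\le n}$. The sample size is counted in orders, so that it has
the same meaning for all baselines.

\section{Minimax analysis}\label{sec:minimax}

For a matrix $A$ we write $A[u^{\otimes2}]=u^\top Au$. Let $\tow(0)=1$,
$\tow(j+1)=2^{\tow(j)}$ and $\log^*K=\min\{j:\tow(j)\ge K\}$. The positive
constants $c$ and $C$ may change from line to line. They depend only on $\cS$,
$\mathbb X$, $(Q^i)$ and $H$, and never on $n$, $K$ or $\lambda_0$. Our
assumptions are as follows.
\begin{description}
\item[{[B1]}] The matrix $\sP$ is irreducible.
\item[{[B2]}] The covariates are linearly independent functions on $\cS$. At
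least one is non-constant, and no nontrivial linear combination of the
non-constant ones is constant.
\item[{[B3]}] $\sP(x,y)>0$ for all $x,y\in\cS$.
\end{description}
None of them depends on $\eta$. Condition [B3] is used only for upper bounds. It
holds when the state is the type of the last order.

Let $\nu$ be the invariant law of $\sP$, and let $\pi(x)\propto\nu(x)/\Lambda(x)$
be the invariant law in continuous time. Define
\begin{equation}
\Gamma=\sum_{x,i}\nu(x)\rho^i(x)\big(\partial_\theta\log\rho^i(x)\big)^{\otimes2},
\qquad J=\operatorname{Cov}_\nu(\partial_\eta\log\Lambda),\qquad
\cI(\varepsilon)=\diag(\Gamma,0)+\varepsilon J .
\end{equation}
Under [B1] and [B2], $\Gamma$ and $\cI(\varepsilon)$, $\varepsilon>0$, are
positive definite. The matrix $\Gamma$ is that of \citet{MTY20}, normalized per
order. Their \emph{ratio estimator} $\tilde\theta_n$ maximizes
$\sum_{k\le n}\log\rho^{I_k}(Y_{k-1})$. Its law does not depend on $\lambda_0$,
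and its asymptotic covariance is $\Gamma^{-1}$. If $\lambda_0$ is an unknown
constant, the information per order for $\eta$ is $\cI(1)$. So $\varepsilon$
measures the fraction of the information in the durations that remains
available.

\subsection{Local asymptotic bounds}

Fix an interior point $\eta^*$ of $H$, at which the above matrices are
evaluated, and a vector $v$. The local risk of an estimator $\hat\eta_n$ is
\begin{equation}
\mathcal R_{n,r}(\hat\eta_n;K,v)=\sup_{|\eta-\eta^*|\le r/\sqrt n}\
\sup_{\lambda_0\in\mathcal L_K}nE\big[(v\cdot(\hat\eta_n-\eta))^2\big].
\end{equation}

\begin{theorem}\label{thm:lower}
Assume \textup{[B1]} and \textup{[B2]}. For every $K\ge2$ and every sequence of
estimators,
\begin{equation}
\lim_{r\to\infty}\liminf_{n\to\infty}\mathcal R_{n,r}(\hat\eta_n;K,v)\ \ge\
\cI\Big(\frac C{\log^*K}\Big)^{-1}[v^{\otimes2}].
\end{equation}
The bound also holds if $Y_0$ has law $\pi$ and the supremum is restricted to
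baselines for which the baseline and the state are jointly stationary, with
exponentially decreasing $\alpha$-mixing coefficients.
\end{theorem}

The last statement places the least favourable baselines within Conditions [A1]
and [A2] of \citet{MTY20}.

\begin{theorem}\label{thm:upper}
Assume \textup{[B1]--[B3]}. For every $K\ge2$, the estimator $\hat\eta_n$ of
Section \ref{sec:estimator} satisfies, for all $r>0$,
\begin{equation}
\limsup_{n\to\infty}\mathcal R_{n,r}(\hat\eta_n;K,v)\ \le\
\cI\Big(\frac c{\log^*K}\Big)^{-1}[v^{\otimes2}].
\end{equation}
This estimator depends on $\log^*K$, but not on $\eta^*$, $v$, $r$ or
$\lambda_0$.
\end{theorem}

Let $\mathcal R_K(v)=\lim_r\liminf_n\inf_{\hat\eta_n}\mathcal R_{n,r}(\hat\eta_n;K,v)$,
and let $\bar J=J_{\theta\theta}-J_{\theta\beta}J_{\beta\beta}^{-1}J_{\beta\theta}$.
The $\theta$-block of $\cI(\varepsilon)^{-1}$ is $(\Gamma+\varepsilon\bar J)^{-1}$.
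Diagonalizing $\Gamma^{-1/2}\bar J\Gamma^{-1/2}$, we obtain the order of the
largest possible improvement on the ratio estimator.

\begin{corollary}\label{cor}
Assume \textup{[B1]--[B3]}. For all $K\ge2$ and all $v=(w,0)$,
\begin{equation}
c\,\frac{\bar J[(\Gamma^{-1}w)^{\otimes2}]}{\log^*K}\ \le\
\Gamma^{-1}[w^{\otimes2}]-\mathcal R_K(v)\ \le\
C\,\frac{\bar J[(\Gamma^{-1}w)^{\otimes2}]}{\log^*K}.
\end{equation}
The second inequality needs only \textup{[B1]} and \textup{[B2]}. Under these
two conditions, the ratio estimator is therefore locally asymptotically minimax
over $\bigcup_K\mathcal L_K$.
\end{corollary}

\begin{example}
Take two types of orders, $\cS=\{-1,0,1\}$, the single covariate
$\mathbb X(x)=x$, and uniform laws $Q^i(x,\cdot)$. Then
$\partial_\beta\log\Lambda=x$ and
$\partial_\theta\log\Lambda=\frac x2+\frac{|x|}2\tanh\frac\theta2$, so that
\begin{equation}
\Gamma=\frac1{6\cosh^2(\theta/2)},\qquad\bar J=\frac{\tanh^2(\theta/2)}{18}.
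\end{equation}
With an unknown constant baseline, the durations divide the asymptotic variance
for $\theta$ by $1+\frac13\sinh^2(\theta/2)$, which can be arbitrarily large.
For each $\theta\ne0$ a strict improvement survives over $\mathcal L_K$ for
every $K$, and it vanishes at the rate $1/\log^*K$.
\end{example}

\subsection{Absolute responses}

The ratios contain no information on $\beta$. For this parameter the iterated
logarithm enters the rate itself, and the result is not asymptotic.

\begin{theorem}\label{thm:beta}
Assume \textup{[B1]--[B3]}. For all $n\ge1$ and $K\ge2$,
\begin{equation}
c\min\Big\{1,\frac{\log^*K}n\Big\}\ \le\ \inf_{\hat\beta_n}\ \sup_{\eta\in H}\
\sup_{\lambda_0\in\mathcal L_K}E|\hat\beta_n-\beta|^2\ \le\
C\min\Big\{1,\frac{\log^*K}n\Big\}.
\end{equation}
The first inequality needs only \textup{[B1]} and \textup{[B2]}.
\end{theorem}

In particular, under [B1]--[B3], uniformly consistent estimation of $\beta$ over
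$\mathcal L_{K_n}$ is possible if and only if $\log^*K_n=o(n)$.

\begin{example}
Consider bid and ask market orders, let the state $x\in\{-1,1\}$ be the sign of
the last trade, and let $\mathbb X(x)=(1,x)$. Every function on $\cS$ is affine,
so $\bar J=0$, and the ratio estimator is locally asymptotically minimax for
$\theta$ for each $K$. Given $\theta$, the parameter $\beta$ determines how much
faster trading is after a purchase than after a sale. Estimating it with a small
root mean squared error $\varepsilon$ requires a number of trades of exact order
$\varepsilon^{-2}\log^*K$.
\end{example}

\section{Construction of the estimator}\label{sec:estimator}

Let $h=\log^*K+h_0$, where $h_0\ge2$ is a large integer constant, and let
$L=12h$. The estimator examines windows of $L$ arrival times. Throughout,
``increasing'' and ``monotone'' sequences are strictly so.

\subsection{Sparse monotone test functions}

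For $m\in\mathbb Z$, let $\mathcal D_m$ be the partition of $\mathbb R$ into the
intervals $2^m\big([j,j+1)+(-1)^m/3\big)$, $j\in\mathbb Z$. Each interval of
$\mathcal D_{m+1}$ is the union of two intervals of $\mathcal D_m$, and one
interval of $\mathcal D_m$ contains $[-2^{m-2},2^{m-2}]$. For $u\ne v$, let
$\delta(u,v)$ be the least $m$ such that $u$ and $v$ lie in the same interval of
$\mathcal D_m$, and put $\gamma(u,v)=\sgn(v-u)\,\delta(u,v)$. For $u<v<w$,
\begin{equation}\label{eq:ultra}
\delta(u,v)\ne\delta(v,w),\qquad\delta(u,w)=\max\{\delta(u,v),\delta(v,w)\}.
\end{equation}
For a sequence $y=(y_1,\dots,y_N)$ with distinct adjacent entries, define
\begin{equation}
(\sD y)_j=\gamma(y_{j+1},y_{j+2})\qquad(1\le j\le N-3).
\end{equation}
Note that $\sD y$ does not involve $y_1$ or $y_N$. If $y$ is increasing or
integer-valued, then $\sD y$ is an integer sequence with distinct adjacent
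entries. This follows from \eqref{eq:ultra} and from $\delta\ge1$ on pairs of
integers.

Let $t$ be an increasing real sequence of length at least $L$. We call
$\sD^\ell t$ its \emph{level} $\ell$. A \emph{turn} of $t$ is a pair $(\ell,j)$,
with $1\le\ell\le h$, such that the $j$-th entry of level $\ell$ has two
neighbours and is larger than both (a peak) or smaller than both (a valley). Its
sign is $(-1)^j$ for a peak and $-(-1)^j$ for a valley. Turns are ordered
lexicographically. Let $\chi(t)$ be the sign of the first turn, with $\chi(t)=0$
if there is no turn.

Now let $t$ have length $L$ and let $2\le q\le L-1$. Among the sequences
obtained by moving $t_q$ within $(t_{q-1},t_{q+1})$, keep those whose first turn
comes latest, the absence of a turn counting as latest of all. Let $\chi_q(t)$
be the largest value of $\chi$ on these sequences. It does not depend on $t_q$.
It is measurable, since rational positions of $t_q$ produce all possible values
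of $\sD t$. Our test functions are
\begin{equation}
f_q(t)=(-1)^q\big(\chi(t)-\chi_q(t)\big).
\end{equation}

\begin{proposition}\label{prop:comb}
\begin{description}
\item[(i)] The function $f_q(t)$ is nondecreasing in $t_q$.
\item[(ii)] Let $t$ be increasing, of length $L+d$ with $0\le d\le5$. For each
$q$, let $t^{(q)}$ be obtained from $t$ by deleting $d$ entries with indices in
$[q,q+5]$. Then $f_q(t^{(q)})\ne0$ for at most $100$ values of $q$.
\item[(iii)] Let $t$ be increasing, of length $18h$, with
$|\delta(t_j,t_{j+1})|\le\tow(h-1)$ for all $j$. Then
$\chi(t_{k+1},\dots,t_{k+L})\ne\chi(t_{k+2},\dots,t_{k+L+1})$ for at least $h$
values of $k\in\{0,\dots,6h-1\}$.
\end{description}
\end{proposition}

The essential point in (ii) is that the bound does not grow with $h$.

\subsection{An exact moment identity}

A word is a finite sequence of states. Let $w,w'$ be nonempty words of total
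length $r=|w|+|w'|\le7$. For $k\ge0$ and $2\le q\le L-1$, put $l=k+q-1$ and
\begin{equation}
t_{k,q}(w,w')=\big(T_{k+1},\dots,T_l,\ T_{l+|w|},\ T_{l+r},\dots,T_{k+L+r-2}\big).
\end{equation}
This sequence has length $L$, and its $q$-th entry is $T_{l+|w|}$. For a matrix
$\sR$ with positive entries, let
\begin{equation}\label{eq:Z}
Z_k(w,w')=\sum_{q=2}^{L-1}
\frac{1\{(Y_l,\dots,Y_{l+r-1})=ww'\}}{\prod_{j=l}^{l+r}\sR(Y_{j-1},Y_j)}\,
f_q\big(t_{k,q}(w,w')\big).
\end{equation}
Fix a reference state $b$, and put $\kappa_a=\Lambda(a)/\Lambda(b)$ for $a\ne b$.
Let $\cW$ consist of the empty word and all words of length two. For each
$a\ne b$, define
\begin{align}
A_k&=\sum_{\alpha,\alpha'\in\cW}
\big\{Z_k(\alpha a,b\alpha')-Z_k(\alpha b,a\alpha')\big\},\\
B_k&=\sum_{\alpha,\alpha'\in\cW}
\big\{Z_k(\alpha ba,b\alpha')-Z_k(\alpha b,ab\alpha')\big\}.
\end{align}
Let $\bar A(\sR)=n^{-1}\sum_{k=0}^{n-L-5}A_k$, and define $\bar B(\sR)$ in the
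same way.

\begin{proposition}\label{prop:moment}
Assume \textup{[B3]}, and let $h_0$ be large enough. For all $\eta\in H$ and
$\lambda_0\in\mathcal L_K$,
\begin{equation}\label{eq:identity}
E\bar A(\sP)=(1-\kappa_a)\,E\bar B(\sP).
\end{equation}
Moreover $E\bar B(\sP)\ge c$ whenever $n\ge Ch$.
\end{proposition}

Let $p_0>0$ be a lower bound for the entries of $\sP$ on $H$. Let $\hat\sP$ and
$\hat\nu$ be the empirical transition and state frequencies, where entries that
are undefined or below $p_0/2$ are replaced by $p_0/2$. Put
$\hat\kappa_a=1-\bar A(\hat\sP)/\bar B(\hat\sP)$, or $\hat\kappa_a=1$ if the
denominator vanishes. Then project $\hat\kappa_a$ on a fixed compact interval
whose interior contains all possible values of $\kappa_a$. Let $\hat\Gamma$ be
$\Gamma$ computed from $\tilde\theta_n$ and $\hat\nu$. The estimator
$\hat\eta_n$ is a measurable minimizer over $\eta=(\theta,\beta)\in H$ of
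\begin{equation}\label{eq:criterion}
\hat\Gamma\big[(\tilde\theta_n-\theta)^{\otimes2}\big]
+\frac{|\hat\kappa-\kappa(\eta)|^2}{C_1h},
\end{equation}
where $C_1$ is the constant in \eqref{eq:kappa} below.

\section{Conclusion}

For finite-state books with all transitions possible, we have found, up to
constant factors, the information that intensity ratios discard when the
baseline is exogenous and lies in $[1/K,K]$. It tends to zero as $K$ grows,
which gives the ratio method a minimax justification. It does so only at the
rate $1/\log^*K$, and $\log^*K\le5$ for all $K\le2^{65536}$.

The constants in the two bounds do not match. The estimator needs exact time
stamps, and it was designed to attain the rate rather than for use on market
data. We have not proved the upper bounds without [B3]. Covariates that evolve
between orders, such as Hawkes covariates, are outside our model.

\appendix
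\section{Mathematical proofs}

Under [B1], the quantities $\Lambda$, $\rho^i$, $\nu$ and $\pi$ are bounded and
bounded away from zero on $H$. We use two standard facts on finite irreducible
chains, both uniform on $H$. The chain in continuous time converges to $\pi$
exponentially fast. Also, a centred additive functional is a martingale plus a
bounded term. Over a time $m\ge1$ it therefore has bounded mean and $L^p$ norm
$O(\sqrt m)$.

\subsection{A clock that hides the durations}

The first lemma is a version of the construction of \citet{Jak}. We include the
proof because we need the height of the tower to be governed by the length $k$
of the subsequences, which will be much smaller than $G$.

\begin{lemma}\label{lem:osi}
Let $G\ge1$, $D\ge2$ and $k\ge0$ be integers. Put $\sM_0=G+1$ and
$\sM_{j+1}=2D^{\sM_j+1}$. There are random integers
$1\le\zeta_0<\dots<\zeta_G\le\sM_k$ such that the laws of any two subsequences
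of the same length $j\le k$ are within $4k^2/D$ in total variation.
\end{lemma}

\begin{proof}
For $k=0$ take $\zeta_l=l+1$. Suppose that $\zeta$ works for $k$. Given $\zeta$,
let $V,\xi_0,\dots,\xi_G$ be independent, with $V$ uniform on
$\{1,\dots,D^{\sM_k+1}\}$ and $\xi_l$ uniform on $\{1,\dots,D^{\zeta_l}\}$. Put
$\zeta'_l=V+\xi_0+\dots+\xi_l\le\sM_{k+1}$.

Let $l_0<\dots<l_j$ with $j\le k$. The vector
$(\zeta'_{l_0},\zeta'_{l_1}-\zeta'_{l_0},\dots,\zeta'_{l_j}-\zeta'_{l_{j-1}})$
is $(V,\xi_{l_1},\dots,\xi_{l_j})$ shifted by sums of the other $\xi_l$. Since
$\zeta$ is increasing, each coordinate is shifted by at most $2/D$ times its
range. Conditioning on $\zeta$ and on the other $\xi_l$, we see that the two
vectors are within $2(k+1)/D$ in total variation. The law of
$(V,\xi_{l_1},\dots,\xi_{l_j})$ is the image of the law of
$(\zeta_{l_1},\dots,\zeta_{l_j})$ by a kernel that does not depend on the
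indices. So the error for $k+1$ is at most $4k^2/D+4(k+1)/D\le4(k+1)^2/D$.
\end{proof}

In the next lemma the rates are $e^\omega\Lambda$, with $|\omega|\le\log2$, and
the initial state is arbitrary. Consider the operational interval $[0,m]$. Let
$N$ be the number of orders in it, and let
$\mathcal Y=(Y_0,I_1,Y_1,\dots,I_N,Y_N)$. Let $\tau_0,\dots,\tau_N$ be the
lengths of the pieces into which the orders cut $[0,m]$. For
$g:\cS\to\mathbb R$, the score of a perturbation of $\log\Lambda$ in the
direction $g$ is
\begin{equation}
M(g)=\sum_{j<N}g(Y_j)-\sum_{j\le N}g(Y_j)e^\omega\Lambda(Y_j)\tau_j .
\end{equation}
It is centred, and $\|M(g)\|_4\le C|g|_\infty\sqrt m$.

\begin{lemma}\label{lem:clock}
There is an integer constant $C_0$ with the following property. For each integer
$m\ge2$ there is a random piecewise linear function $F$ on $[0,m]$, independent
of the orders, with $F(0)=0$ and $1\le F'\le\tow(C_0m)$, such that
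$\mathcal O=(\mathcal Y,F(U_1),\dots,F(U_N),F(m))$ satisfies
\begin{equation}\label{eq:block}
E\big[E[M(g)\mid\mathcal O]^2\big]\le C|g|_\infty^2
\qquad\text{whenever }\sum_x\pi(x)g(x)=0 .
\end{equation}
The law of $F$ does not depend on $\eta$, $\omega$ or $g$, and $F(m)$ has a
density.
\end{lemma}

\begin{proof}
We may assume $|g|_\infty=1$.

\emph{Step 1: conditioning on $\mathcal Y$.} Let
$\bar g=m^{-1}\sum_{j\le N}g(Y_j)\tau_j$. In the coordinates
$\log(\tau_j/\tau_0)$, $1\le j\le N$, the conditional density of the lengths
given $\mathcal Y$ is proportional to
$\prod_{j\le N}\tau_j\exp(-e^\omega\Lambda(Y_j)\tau_j)$. The maps
$\tau_j\mapsto m\tau_je^{sg(Y_j)}/\sum_l\tau_le^{sg(Y_l)}$ are translations in
these coordinates, and the derivative of $\log\tau_j$ at $s=0$ is
$g(Y_j)-\bar g$. Differentiating the total mass gives
\[
E\Big[\sum_{j\le N}\big(g(Y_j)-\bar g\big)\big(1-e^\omega\Lambda(Y_j)\tau_j\big)
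\Bigm|\mathcal Y\Big]=0,
\]
which is trivially true if $N=0$. Equivalently,
$E[M(g)\mid\mathcal Y]=E[\bar g\,(M(1)+1)-g(Y_N)\mid\mathcal Y]$. Since $g$ is
centred under $\pi$, we have $\|\bar g\|_4\le Cm^{-1/2}$. Hence
$\|E[M(g)\mid\mathcal Y]\|_2\le C$.

\emph{Step 2: the clock.} The number $N$ is dominated by a Poisson variable with
mean $Cm$. So there is an integer $k\le Cm$, with a larger $C$, such that
$P[N>k-2]\le Cm^{-4}$. Apply Lemma \ref{lem:osi} with this $k$ and $G=D=m^6$.
Put $z_l=3\zeta_l+V_l$, with independent $V_l$ uniform on $[0,1]$. Cut $[0,m]$
into $G$ cells of length $\epsilon=m^{-5}$. Define $\tilde F(m)=z_G$ and
\[
\tilde F(u)=z_l+u-l\epsilon\qquad
\big(l\epsilon\le u\le(l+1)\epsilon-\epsilon^2,\ \ 0\le l<G\big),
\]
and interpolate linearly on the remaining short pieces. Let
$F=\tilde F-\tilde F(0)$. Then $F(m)$ has a density and
$1\le F'\le4\sM_k\epsilon^{-2}$. We have $2D^{x+1}\le2^{2^x}$ for
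$x\ge\max\{D,8\}$, so $\log^*\sM_k\le2k+\log^*(m^6+1)$. This gives the bound on
$F'$.

\emph{Step 3: conditioning on $\mathcal O$.} Call the path of the orders good if
$N\le k-2$, no cell contains two orders, and there is no order in the first cell
or in a short piece. The path fails to be good with probability at most
$C(m^{-4}+\epsilon+G\epsilon^2)\le Cm^{-4}$. For a fixed good path, the vector
\[
\big(\tilde F(0),\tilde F(U_1),\dots,\tilde F(U_N),\tilde F(m)\big)
\]
is a subsequence of $z$ of length $N+2\le k$, in which $N$ coordinates have been
shifted by at most $\epsilon$. Its law is therefore within
$N\epsilon+4k^2/D\le Cm^{-4}$ of the law of $(z_0,\dots,z_{N+1})$. So there is a
law that depends only on $\mathcal Y$, and whose total variation distance
$\Delta$ from the conditional law of $\mathcal O$ given the path satisfies
$E\Delta^2\le Cm^{-4}$.

Let $M'=M(g)-E[M(g)\mid\mathcal Y]$ and $\psi=E[M'\mid\mathcal O]$. The variable
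$M'$ is orthogonal to all bounded functions of $\mathcal Y$. Hence
\[
E|\psi|=E[M'\sgn\psi]\le2E[|M'|\Delta]\le Cm^{-3/2}.
\]
Also $E|\psi|^3\le E|M'|^3\le Cm^{3/2}$. Thus
$E\psi^2\le(E|\psi|\,E|\psi|^3)^{1/2}\le C$. Together with Step 1, this proves
\eqref{eq:block}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} and of the lower bound in Theorem \ref{thm:beta}}

Let $m$ be the largest integer $m\ge2$ with $\tow(C_0m)\le K/2$, and take $F$
from Lemma \ref{lem:clock}. If there is no such integer, take $m=1$ and
$F(u)=u$, for which \eqref{eq:block} is immediate. In both cases
$m\ge c\log^*K$. Concatenate independent copies of $F$ on the blocks
$[(j-1)m,jm]$, $j\ge1$. The derivative $\lambda^\circ$ of the inverse function
takes values in $[2/K,1]$.

Fix a direction $u=(u_\theta,u_\beta)\ne0$ and put $\eta_s=\eta^*+su$. A
subscript $s$ denotes evaluation at $\eta_s$. Define $\omega(s)$ by
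\[
\omega(0)=0,\qquad\omega'(s)=-\sum_x\pi_s(x)\,\partial_s\log\Lambda_s(x).
\]
Let $|s|\le s_0$, with $s_0$ so small that $\eta_s\in H$ and
$|\omega(s)|\le\log2$. We pair $\eta_s$ with the baseline
$e^{\omega(s)}\lambda^\circ\in\mathcal L_K$. Equivalently, we keep the baseline
$\lambda^\circ$ and use the rates $e^{\omega(s)}\Lambda_s$. The function
$g_s=\partial_s\log\Lambda_s+\omega'(s)$ is centred under $\pi_s$. It is thus
bounded by its oscillation, and $|g_s|_\infty^2\le CJ_s[u^{\otimes2}]$.

Let $\varrho$ be the index of the block that contains $U_n$. It is a stopping
time, and $E\varrho\le1+Cn/m$. We reveal the data
$\mathcal O_1,\dots,\mathcal O_\varrho$ of these blocks, which determine the
first $n$ observations. The score of the complete path up to time $m\varrho$ is
\[
S+\sum_{j\le\varrho}M_j,\qquad
S=\sum_{k\ge1:\,U_k\le m\varrho}\partial_s\log\rho_s^{I_k}(Y_{k-1}),
\]
where $M_j$ is $M(g_s)$ computed on block $j$. The two terms are orthogonal
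stopped martingales, because each summand of $S$ is centred given the past and
the time of its order.

Each $\mathcal O_j$ contains the initial and final states of its block. The
blocks are therefore conditionally independent given the revealed data, and the
score of these data is $S+\sum_{j\le\varrho}E[M_j\mid\mathcal O_j]$. The two
terms are still orthogonal, since $S$ is a function of the revealed data. The
variables $E[M_j\mid\mathcal O_j]$ are martingale differences, to which
\eqref{eq:block} applies. The expected number of orders after the $n$-th in
block $\varrho$ is at most $Cm$, so
$ES^2\le(n+Cm)\Gamma_s[u_\theta^{\otimes2}]$. The Fisher information of the
revealed data thus satisfies
\begin{equation}\label{eq:info}
\mathsf i_n(s)\le(n+Cm)\,\Gamma_s[u_\theta^{\otimes2}]
+C\Big(1+\frac nm\Big)J_s[u^{\otimes2}].
\end{equation}

The complete likelihood is smooth in $s$, and its score is bounded in $L^2$. By
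Fubini's theorem, the expectation of a bounded statistic is absolutely
continuous in $s$, and its derivative is the covariance with the score. We may
assume that $v\cdot\hat\eta_n$ is bounded. The van Trees inequality
\citep{GL}, with the squared cosine prior on $[-s_0,s_0]$, then gives
\begin{equation}\label{eq:vt}
\sup_{|s|\le s_0}E_s\big[(v\cdot(\hat\eta_n-\eta_s))^2\big]\ge
\frac{(v\cdot u)^2}{\sup_{|s|\le s_0}\mathsf i_n(s)+10\,s_0^{-2}} .
\end{equation}
Take $s_0=r/(|u|\sqrt n)$, and let $n\to\infty$ and then $r\to\infty$. The
limit in Theorem \ref{thm:lower} is at least
$(v\cdot u)^2/\cI(C/m)[u^{\otimes2}]$. The choice $u=\cI(C/m)^{-1}v$ proves its
first statement. For Theorem \ref{thm:beta}, take a unit vector
$u=v=(0,u_\beta)$ and a fixed $s_0$. The right side of \eqref{eq:vt} is then at
least $c/(1+n/m)$, as required.

It remains to prove the stationary statement. The process $\lambda^\circ$ is
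either constant, or regenerative with a bounded cycle length that has a density.
Such a process has a stationary version, which is exponentially mixing by the
coupling of renewal processes \citep[Chapters VI and VII]{Asm}. Use this
version, and draw $Y_0$ from $\pi_s$. Given the baseline, the state is a Markov
process with invariant law $\pi_s$, and it forgets its initial value at an
exponential rate of at least $c/K$. So the pair is stationary. Its mixing
coefficient at lag $t$ is at most a constant times that of the baseline, plus
$Ce^{-ct/K}$. The only change in the argument above is an initial incomplete
block. We reveal its whole path and clock, including $Y_0$. This adds to
\eqref{eq:info} a term that does not depend on $n$, and the limit is unchanged.
\qed

\subsection{Proof of Proposition \ref{prop:comb}}

\emph{Proof of \textup{(i)}.} Write $y\preceq y'$ if $(-1)^j(y'_j-y_j)\ge0$ for
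all $j$. The function $\gamma(u,v)$ is nonincreasing in $u$ and nondecreasing in
$v$, jointly, both on real pairs $u<v$ and on pairs of distinct integers. Hence
$t\preceq t'$ implies $\sD^\ell t\preceq\sD^\ell t'$ for all $\ell$. Every
positive turn of $t$ is then a positive turn of $t'$, and every negative turn of
$t'$ is a negative turn of $t$. It follows that $\chi(t)=1$ implies
$\chi(t')=1$, and that $\chi(t')=-1$ implies $\chi(t)=-1$. So
$\chi(t)\le\chi(t')$. In particular $(-1)^q\chi(t)$ is nondecreasing in $t_q$.

\medskip\noindent
\emph{Proof of \textup{(ii)}.} A level without a turn is monotone. For a
monotone sequence $y$ of length $N$, put $d_j=\delta(y_j,y_{j+1})$, so that
$\sD y=\pm(d_2,\dots,d_{N-2})$. If $\sD y$ is also monotone, let $s(y)=2$ when
$d_2,\dots,d_{N-2}$ increase and $s(y)=1$ when they decrease. For
$3\le e\le N-2$, the smaller of $d_{e-1}$ and $d_e$ then occupies position
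$e-s(y)$ in $\sD y$. If $t$ has first turn $(\ell,j)$, define
\[
\sigma_m=\sum_{m'<m}s(\sD^{m'}t)\quad(0\le m\le\ell-1),\qquad
\sigma=\sigma_{\ell-1},\qquad p(t)=\sigma+j .
\]

\emph{Moving an entry.} We first show that, for $t$ of length $L$,
\begin{equation}\label{eq:move}
f_q(t)=0\quad\text{unless $t$ has a turn and }p(t)\le q\le p(t)+3 .
\end{equation}
Let $t'$ be one of the sequences kept in the definition of $\chi_q(t)$. If $t$
has no turn, neither has $t'$, and $f_q(t)=0$. Otherwise $t'$ has no turn before
$(\ell,j)$, so the levels below $\ell$ are monotone for both sequences.

We claim that at each level $m\le\ell-1$ the two sequences differ in at most one
entry, which is entry $q-\sigma_m$ or an end entry. This is clear for $m=0$. A
difference in an end entry disappears at the next level. A difference in an
interior entry $e=q-\sigma_m$ of $y=\sD^mt$ can affect only the entries $e-2$
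and $e-1$ of the next level. If just one of them exists, it is an end entry. If
both exist and $m+1\le\ell-1$, then the next levels of $t$ and $t'$ are
monotone. They have the same direction, since they share at least two entries.
By \eqref{eq:ultra}, the larger of $d_{e-1}$ and $d_e$ equals
$\delta(y_{e-1},y_{e+1})$ for both sequences. So only entry $e-s(y)$ can differ.
This proves the claim.

At level $\ell$, only the entries $q-\sigma-2$ and $q-\sigma-1$ can therefore
differ. If $q\notin[p(t),p(t)+3]$, they avoid $j-1$, $j$ and $j+1$. Then
$(\ell,j)$ is also the first turn of $t'$, with the same sign. This proves
\eqref{eq:move}.

\emph{Deleting entries.} Let $y$ be monotone of length $N$. By \eqref{eq:ultra},
deleting $y_e$ removes from $(d_j)$ the smaller of $d_{e-1}$ and $d_e$, or the
only one that exists. It therefore removes exactly one entry from $\sD y$. The
index of this entry is the point of $[1,N-3]$ nearest to $e-s$, for some
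$s\in\{1,2\}$. If $\sD y$ is monotone, we can take $s=s(y)$ for every $e$.

Now let $t$ have length $L+d$. If $t$ has no turn, induction on the level shows
that no $t^{(q)}$ has a turn, and \eqref{eq:move} concludes. Otherwise let
$(\ell,j)$ be the first turn of $t$, and let $N'$ be the length of $\sD^\ell t$.
Deleting one entry at a time, we see that the levels $0,\dots,\ell$ of $t^{(q)}$
are subsequences of those of $t$. So $t^{(q)}$ has no turn below level $\ell$,
and it has the same numbers $\sigma_0,\dots,\sigma_{\ell-1}$. Each further level
adds at most $2$ to $\sigma_m$ and removes $3$ entries. Hence $p(t^{(q)})$, if
defined, lies in $[\sigma,\sigma+N']$. By \eqref{eq:move}, $f_q(t^{(q)})=0$
unless $0\le q-\sigma\le N'+3$.

Suppose that $20\le q-\sigma\le N'-20$ and $|q-\sigma-j|>20$. The $d$ entries
removed from $\sD^\ell t$ then have indices within $10$ of $q-\sigma$. They all
lie before $j-1$ or all lie after $j+1$. So the first turn of $t^{(q)}$ is
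$(\ell,j-d)$ or $(\ell,j)$, and \eqref{eq:move} gives $f_q(t^{(q)})=0$. At most
$20+23+41<100$ values of $q$ remain.

\medskip\noindent
\emph{Proof of \textup{(iii)}.} For distinct integers,
$|\gamma(u,v)|\le3+\log_2\max\{|u|,|v|\}$. By induction, the entries of level
$\ell$ have absolute value at most $\tow(h-\ell)+6$ for $1\le\ell\le h$. Level
$h$ of a window of length $L$ thus has $9h\ge18$ entries in $\{-7,\dots,7\}$,
and cannot be monotone. So each window $(t_{k+1},\dots,t_{k+L})$, $0\le k\le6h$,
has a first turn $(\ell_k,j_k)$.

Level $\ell$ of window $k$ consists of the entries $k+1,\dots,k+L-3\ell$ of
$\sD^\ell t$. A given turn of $t$ at level $\ell$ therefore appears in window
$k$ exactly when $k$ lies in a certain interval of $L-3\ell-2\ge6h$ integers. If
this interval meets $[0,6h]$, it contains $0$ or $6h$. So each set
$\{k:\ell_k\le\ell\}$ is the union of an initial and a final segment of
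$[0,6h]$, and $\ell_k\ne\ell_{k+1}$ for at most $2h$ values of $k$. Among the
$3h$ triples $(k,k+1,k+2)$ with $k$ even, at least $h$ thus satisfy
$\ell_k=\ell_{k+1}=\ell_{k+2}$.

Consider such a triple. If $j_k\ge3$, the first turn of window $k$ is also the
first turn of window $k+1$. Its index drops by one, so $\chi$ changes sign. If
$j_{k+1}\ge3$, the same holds for the windows $k+1$ and $k+2$. Otherwise
$j_k=j_{k+1}=2$. The two turns are then adjacent in $\sD^{\ell_k}t$, so one is a
peak and the other a valley, and $\chi$ again changes sign. \qed

\subsection{Proof of Proposition \ref{prop:moment}}

By conditioning we may assume that $\lambda_0$, and hence $F$, is deterministic.
We take $\sR=\sP$.

\emph{The identity.} For a word $w$, let $e_w$ be the density of a sum of
independent exponential variables, one with rate $\Lambda(x)$ for each letter
$x$ of $w$. Let $(U^x_j)_{j\ge0}$, with $U_0^x=0$, be the operational times of
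an independent copy of the book started at $x$. Fix $k$. With $l=k+q-1$, put
\[
\phi(v,v')=\sum_{q=2}^{L-1}\sum_{x\in\cS}E\,f_q\Big(F(U_{k+1}),\dots,F(U_l),\
F(U_l+v),\ \big(F(U_l+v+v'+U^x_j)\big)_{0\le j<L-q}\Big).
\]
Given $Y_{l-1}$, the states $Y_l,Y_{l+1},\dots$ and their holding times are
independent of $U_1,\dots,U_l$. The denominator in \eqref{eq:Z} cancels the
probability that $(Y_l,\dots,Y_{l+r})=ww'x$. Summing over $x$ and $q$, we get
\begin{equation}\label{eq:EZ}
EZ_k(w,w')=\iint\phi(v,v')\,e_w(v)\,e_{w'}(v')\,dv\,dv',
\end{equation}
with the same function $\phi$ for all pairs of words. Next,
\begin{equation}\label{eq:kernel}
e_a\otimes e_b-e_b\otimes e_a=(1-\kappa_a)\,(e_{ba}\otimes e_b-e_b\otimes e_{ab}).
\end{equation}
To check this, take Laplace transforms at $(z,z')$ and divide by the transform
of $e_{ab}\otimes e_{ab}$. The left side becomes
$(z'-z)(1/\Lambda(a)-1/\Lambda(b))$, and the last bracket becomes
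$(z'-z)/\Lambda(a)$. Convolving \eqref{eq:kernel} with the laws attached to
$\alpha$ and $\alpha'$, and using \eqref{eq:EZ}, we obtain
$EA_k=(1-\kappa_a)EB_k$. This proves \eqref{eq:identity}. The argument did not
use the parametric form of $\Lambda$ or $\sP$.

\emph{A lower bound for $EB_k$.} By Proposition \ref{prop:comb} (i), the bounded
function $v\mapsto\phi(v,z-v)$ is nondecreasing on $(0,z)$ for each $z>0$.
Define a nonnegative measure $\mu$ by
\[
\int\psi\,d\mu=\int_0^\infty dz\int_{(0,z)}\psi(v,z-v)\,d_v\phi(v,z-v).
\]
Let $y$ be a state. By \eqref{eq:EZ}, $E[Z_k(wy,w')-Z_k(w,yw')]$ equals
\[
\iiint_{0<v_1<v_2<z}\big\{\phi(v_2,z-v_2)-\phi(v_1,z-v_1)\big\}\,
e_w(v_1)e_y(v_2-v_1)e_{w'}(z-v_2)\,dv_1\,dv_2\,dz .
\]
Write the difference in braces as a Stieltjes integral over $v\in(v_1,v_2)$, and
use $e_y(v_2-v_1)=\Lambda(y)^{-1}e_y(v-v_1)e_y(v_2-v)$. This yields
\begin{equation}\label{eq:slope}
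E\big[Z_k(wy,w')-Z_k(w,yw')\big]=\frac1{\Lambda(y)}\int e_{wy}\otimes e_{yw'}\,d\mu .
\end{equation}
In particular $EB_k=\Lambda(a)^{-1}\int\bar e\otimes\bar e\,d\mu$, where
$\bar e=\sum_{\alpha\in\cW}e_{\alpha ab}$.

We have $e_{xy}\le C\bar e$ for all states $x,y$. Indeed, for $v\le2$,
$e_{xy}(v)\le Cv\le Ce_{ab}(v)$. For $v\ge2$, since $e_{xy}(v)/v$ is decreasing,
$e_{xyab}(v)\ge\frac12e_{xy}(v)\int_0^1e_{ab}$. A second use of
\eqref{eq:slope} now gives
\[
EB_k\ge c\sum_{x,y,y'\in\cS}E\big[Z_k(xy,y')-Z_k(x,yy')\big].
\]
Let $t=(T_{k+1},\dots,T_{k+L+1})$, and let $t^{-q}$ be $t$ without its $q$-th
entry. Apart from its weight, the $q$-th term of $Z_k(xy,y')-Z_k(x,yy')$ is
$f_q(t^{-q})-f_q(t^{-(q+1)})$. The two sequences differ only in their $q$-th
entry, which is larger in the first. So this difference equals
$|\chi(t^{-q})-\chi(t^{-(q+1)})|$. The weights, summed over $x,y,y'$, are at
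least one. We sum over $q$ and recall that $\chi$ ignores the end entries. The
triangle inequality gives
\begin{equation}\label{eq:flip}
EB_k\ge c\,P\big[\chi(T_{k+1},\dots,T_{k+L})\ne\chi(T_{k+2},\dots,T_{k+L+1})\big].
\end{equation}

\emph{Counting the changes of $\chi$.} Let $\sM=\tow(h-1)\ge\max\{K,h\}$. Call
an index $j<n$ bad if $|\delta(T_j,T_{j+1})|>\sM$. For a bad index, either
$(T_j,T_{j+1}]$ contains an endpoint of an interval of $\mathcal D_{\sM}$, or
$U_{j+1}-U_j<K2^{-\sM}$. Since $ET_n\le CKn$, the expected number of bad indices
is at most $1+CnK2^{-\sM}$.

The range $0\le k\le n-L-5$ contains at least $n/(6h)-4$ disjoint segments of
$6h$ consecutive integers. Each segment involves $18h$ consecutive arrival
times, so a bad index affects at most three segments. Proposition
\ref{prop:comb} (iii) applies to the others. The probabilities in
\eqref{eq:flip} therefore sum to at least $n/6-7h-Cn\sM^22^{-\sM}$. This is at
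least $n/12$ if $h_0$ is large enough and $n\ge168h$. \qed

\subsection{Proof of Theorem \ref{thm:upper} and of the upper bound in Theorem \ref{thm:beta}}

We again condition on $\lambda_0$. All bounds below are uniform in it.

\begin{lemma}\label{lem:conc}
Let $G_k=G\big((U_j,Y_j)_{k\le j\le k+L+5}\big)$ for a measurable function $G$
with $|G|\le1$. For $p\ge2$ and $n\ge L+5$,
\[
\Big\|\sum_{k=0}^{n-L-5}(G_k-EG_k)\Big\|_p\le C_p\sqrt{hn}.
\]
\end{lemma}

\begin{proof}
Let $V_j$ be the sum of the $G_k$ with $jh\le U_k<(j+1)h$, so that
$\|V_j\|_p\le C_ph$. Let $\bar\Lambda=\sum_x\pi(x)\Lambda(x)$ and
$n'=\lceil n/(\bar\Lambda h)\rceil$. The number of orders before operational
time $n'h$ differs from $n$ by $O(h+\sqrt n)$ in $L^p$. It is thus enough to
bound $\sum_{j<n'}(V_j-EV_j)$.

Let $\mathcal G_r$ be the history up to operational time $rh$, taken trivial for
$r<0$. The variable $E[V_j\mid\mathcal G_j]$ is a function of the state at time
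$jh$, bounded by $Ch$. Hence
$|E[V_j\mid\mathcal G_r]-EV_j|\le Che^{-c(j-r)}$ for $r\le j$. For $r>j+1$,
$V_j$ is determined by $\mathcal G_r$ as soon as $[(j+1)h,rh]$ contains $L+5$
orders. Since $L=12h$, this fails with probability at most $Ce^{-c(r-j)}$.
Therefore
\[
\big\|E[V_j\mid\mathcal G_{j+d+1}]-E[V_j\mid\mathcal G_{j+d}]\big\|_p
\le C_phe^{-c_p|d|}\qquad(d\in\mathbb Z).
\]
For fixed $d$ these variables are martingale differences in $j$. By Burkholder's
inequality their sum has norm at most $C_phe^{-c_p|d|}\sqrt{n'}$. Summing over
$d$ proves the lemma.
\end{proof}

\emph{The estimators based on types and states.} Let
$S_n=\sum_{k\le n}\partial_\theta\log\rho^{I_k}(Y_{k-1})$. Outside an event of
exponentially small probability, each state is visited at least $p_0n/2$ times.
The Hessian of the partial log-likelihood is then at most $-cn$ times the
identity. Hence $\|\tilde\theta_n-\theta\|_p\le C_pn^{-1/2}$ on $H$. The same
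bound holds for $\hat\sP-\sP$ and $\hat\Gamma-\Gamma$. Taylor expansion gives,
locally uniformly in the interior of $H$ and with remainders measured in $L^2$,
\begin{align}
\tilde\theta_n-\theta&=(n\Gamma)^{-1}S_n+O(n^{-1}),\label{eq:lintheta}\\
\hat\sP(x,y)-\sP(x,y)&=\frac1{n\nu(x)}\sum_{k\le n}1\{Y_{k-1}=x\}
\big(1\{Y_k=y\}-\sP(x,y)\big)+O(n^{-1}).
\end{align}
Computing the covariances of these martingales, we find
\begin{equation}\label{eq:cov}
nE(\tilde\theta_n-\theta)^{\otimes2}=\Gamma^{-1}+o(1),\qquad
E[(\hat\sP-\sP)\otimes S_n]=\partial_\theta\sP+o(1).
\end{equation}

\emph{The estimator $\hat\kappa$.} By Proposition \ref{prop:comb} (ii), the sum
\eqref{eq:Z} has at most $100$ nonzero terms. So $A_k$, $B_k$ and their first
two derivatives in $\sR$ are bounded by $C$ when all entries of $\sR$ are at
least $p_0/2$. Fix $a$, let $n\ge Ch$, and put
\[
\Psi(\sR)=\bar A(\sR)-(1-\kappa_a)\bar B(\sR),\qquad
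b_n=E\bar B(\sP),\qquad\dot\Psi_n=E\,\partial_{\sR}\Psi(\sP).
\]
Proposition \ref{prop:moment} gives $E\Psi(\sP)=0$ and $b_n\ge c$. By Lemma
\ref{lem:conc} and the bound on $\hat\sP-\sP$,
\[
\|\Psi(\hat\sP)\|_p+\|\bar B(\hat\sP)-b_n\|_p
+\|\partial_{\sR}\Psi(\sP)-\dot\Psi_n\|_p\le C_p\sqrt{h/n}.
\]
Outside an event whose probability is $O((h/n)^p)$ for every $p$, we thus have
$\bar B(\hat\sP)\ge b_n/2$ and
$\hat\kappa_a-\kappa_a=-\Psi(\hat\sP)/\bar B(\hat\sP)$. As $\hat\kappa$ is
bounded, it follows that
\begin{equation}\label{eq:kappa}
E|\hat\kappa-\kappa|^2\le C_1h/n,\qquad
\|\hat\kappa-\kappa\|_p\le C_p\sqrt{h/n}.
\end{equation}
These bounds are trivial for $n<Ch$, so they hold for all $n$. It also follows
that, in $L^2$,
\begin{equation}\label{eq:linkappa}
\hat\kappa_a-\kappa_a=-b_n^{-1}\big(\Psi(\sP)+\dot\Psi_n[\hat\sP-\sP]\big)+O(h/n).
\end{equation}

The identity $E\Psi(\sP)=0$ remains true if we vary $\theta$ in the
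probabilities $\rho^i$, and hence in $\sP$, while keeping $\Lambda$ fixed. The
score of this variation is $S_n$. Differentiation gives
$E[\Psi(\sP)S_n]=-\dot\Psi_n[\partial_\theta\sP]$. By \eqref{eq:cov} and
\eqref{eq:linkappa}, $E[(\hat\kappa_a-\kappa_a)S_n]\to0$ for fixed $K$. With
\eqref{eq:lintheta}, this shows that
\begin{equation}\label{eq:orth}
nE\big[(\hat\kappa-\kappa)\otimes(\tilde\theta_n-\theta)\big]\to0,
\end{equation}
locally uniformly in the interior of $H$.

\emph{The combined estimator.} The function $\log\kappa_a(\eta)$ is the sum of
$\vartheta^0\cdot(\mathbb X(a)-\mathbb X(b))$ and a smooth function of $\theta$.
By [B2], $|\eta-\eta'|\le C(|\theta-\theta'|+|\kappa(\eta)-\kappa(\eta')|)$ on
$H$. The eigenvalues of $\hat\Gamma$ lie in $[c,C]$. Comparing the values of
\eqref{eq:criterion} at $\hat\eta_n$ and at the true parameter, we obtain
\[
|\hat\eta_n-\eta|^2\le C\big(h|\tilde\theta_n-\theta|^2+|\hat\kappa-\kappa|^2\big).
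\]
Hence $\|\hat\eta_n-\eta\|_p\le C_p\sqrt{h/n}$ for all $n$ and all $\eta\in H$.
Since $H$ is bounded and $h\le C\log^*K$, this proves the upper bound in Theorem
\ref{thm:beta}.

Finally, fix $K$ and let $\eta$ be near $\eta^*$. Put
$\dot\kappa=\partial_\eta\kappa$ and
$\mathcal M=\diag(\Gamma,0)+(C_1h)^{-1}\dot\kappa^\top\dot\kappa$. The minimizer
$\hat\eta_n$ is interior outside an event whose probability is $O(n^{-p})$ for
every $p$. Expanding the first-order condition gives, in $L^2$,
\[
\mathcal M(\hat\eta_n-\eta)=\big(\Gamma(\tilde\theta_n-\theta),0\big)
+(C_1h)^{-1}\dot\kappa^\top(\hat\kappa-\kappa)+o(n^{-1/2}).
\]
By \eqref{eq:cov}, \eqref{eq:kappa} and \eqref{eq:orth}, $n$ times the second
moment matrix of the right side is at most $\mathcal M+o(1)$. Thus
$nE(\hat\eta_n-\eta)^{\otimes2}\le\mathcal M^{-1}+o(1)$, uniformly in
$\lambda_0\in\mathcal L_K$ and in $\eta$ near $\eta^*$. Since
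\[
(\dot\kappa u)_a=\kappa_a\,u\cdot\big(\partial_\eta\log\Lambda(a)-\partial_\eta\log\Lambda(b)\big),
\]
we have $\dot\kappa^\top\dot\kappa\ge cJ$. So $\mathcal M\ge\cI(c/\log^*K)$, and
Theorem \ref{thm:upper} follows by continuity at $\eta^*$. \qed

\end{document}
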